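\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\VC}{\mathrm{VC}_\varphi}

\begin{document}

\title{On the VC Dimension of Diagonal\\ Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network with $W$ parameters and a piecewise linear activation can have VC dimension $\Omega(WT)$ on sequences of length $T$. In a \emph{diagonal} network, each unit recurs only on itself. The known upper bounds for these networks are also linear in $T$, but, for the usual monotone activations, the known lower bounds are only logarithmic. We close this exponential gap. At any depth $L$ above a constant, and for $W,T\geq L^2$, the largest VC dimension is $\Theta(WL\log(WT))$ for the ReLU and the hard tanh, and $\Theta(WL(\log W+\log^2T))$ for the leaky ReLU. The second expression is an upper bound for every monotone piecewise linear activation, while every non-monotone one reaches $\Omega(WT)$.
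\end{abstract}

\section{Introduction}

A recurrent layer with activation $\varphi$ reads a sequence $x_1,\dots,x_T$ and computes
\begin{equation}\label{eq:rnn}
h_t=\varphi(Ah_{t-1}+Vx_t+b).
\end{equation}
When $A$ is diagonal, \eqref{eq:rnn} splits into one scalar recurrence per unit,
\begin{equation}\label{eq:scalar}
h_t=\varphi(u_t),\qquad u_t=ah_{t-1}+y_t,
\end{equation}
where $y_t$ is an affine function of the layer below. We call a network \emph{diagonal} if all of its recurrence has the form \eqref{eq:scalar}. Stacks of such layers are the independently recurrent networks of \cite{indrnn}, which were designed for long sequences. Networks whose only cycles are self-loops go back to \cite{fahlman,frasconi}.

The number of samples needed to learn a class of classifiers, with no assumption on the data distribution, is proportional to its VC dimension \cite{ab}. For a sequence model with $W$ parameters and depth $L$, a basic question is how this dimension grows with $T$.

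For linear recurrences, the growth is logarithmic \cite{dasgupta}. For general recurrent networks with a piecewise linear activation, Koiran and Sontag \cite{koiran} place the VC dimension between $\Omega(WT)$ and $\cO(W^2T)$. Unrolling the network in time and applying the method of \cite{bhlm} gives $\cO(W(L+T)\log(WT))$. For transformers, the order $WL\log(WT)$ was found recently \cite{yang}. Other guarantees for recurrent networks rely on norms and margins \cite{chen}, or on injected noise \cite{pour}.

These results leave diagonal networks undetermined. For the ReLU or the leaky ReLU, we know of no upper bound that is sublinear in $T$, and of no lower bound that grows faster than $\log T$. The difficulty is that \eqref{eq:scalar} can visit the pieces of $\varphi$ in exponentially many orders, and unrolling discovers the order one time step at a time.

Our starting point is a result about a different chain. Bento, Furmaniak and Ray \cite{bento} show that the solution path of the weighted fused lasso on $n$ points has $\cO(n^2)$ segments, although there are exponentially many possible active sets. They cut the chain at the points that touch a boundary. Between two consecutive cuts, the solution has an explicit formula, whose range of validity is an intersection of intervals. Pairs of indices can therefore be counted in place of active sets. A ReLU unit has cuts of the same kind, because it forgets its past whenever its state is zero.

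A small leak destroys these cuts. If $\varphi(u)=\max\{u,u/2\}$ and $a=1$, the coefficient of $y_s$ in $u_t$ is $2^{-k}$, where $k$ counts the negative terms among $u_s,\dots,u_{t-1}$. Nothing is forgotten, and $u_t$ has $2^{t-1}$ possible formulas. We show that the leak does increase the VC dimension, but by only one more logarithm.

$\bullet$ Our main contribution is the following. For $L$ above a constant and $W,T\geq L^2$, the largest VC dimension of a diagonal network is
\begin{equation}\label{eq:summary}
\begin{array}{ll}
\Theta(WL\log(WT)) & \text{for ReLU, hard tanh,}\\[2pt]
\Theta(WL(\log W+\log^2T)) & \text{for leaky ReLU,}\\[2pt]
WT\text{ up to }\log(WT) & \text{for non-monotone }\varphi.
\end{array}
\end{equation}

We use several other known ideas. Counting layer by layer, and storing labels in the digits of a weight, come from \cite{bmm,bhlm}. Our halving of time windows follows Gusfield's $n^{\cO(\log n)}$ bound for parametric shortest paths \cite{gusfield}, which Carstensen showed to be tight \cite{carstensen}. Adding a value to an occupied register, using it, and subtracting it again is a device of Ben-Or and Cleve \cite{benor}. A related quadratic count, for a spiking neuron with a constant input, appears in \cite{nguyen}.

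\section{Main results}

We first fix the model. An \emph{architecture} is a directed acyclic graph whose nodes are inputs and units. An input $i$ has the value $h_{i,t}=x_{i,t}\in\R$. A unit $j$ follows \eqref{eq:scalar}, with its own self-weight $a_j$, with $h_{j,0}=0$, and with
\[
y_{j,t}=b_j+\sum_{i\to j}v_{ij}h_{i,t}.
\]
The output is $1$ if an affine \emph{readout} of some designated nodes at time $T$ is positive, and $0$ otherwise. The parameters are the $a_j$, $b_j$, $v_{ij}$ and the readout coefficients. The \emph{depth} of a unit is the largest number of units on a path that ends at it.

We write $\VC(W,L,T)$ for the largest VC dimension, on sequences of length $T$, of an architecture with at most $W$ parameters and depth at most $L$. We assume $W,T\geq2$ and $L\leq W$. Logarithms are in base $2$, and constants depend only on $\varphi$. We use the following terms.

\begin{itemize}[leftmargin=*]
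\item The activation $\varphi$ is continuous, with $q\geq2$ maximal linear \emph{pieces}, which we take to be closed on the right. It is \emph{clipped} if exactly one piece has non-zero slope, as for the ReLU and the hard tanh. It is \emph{bent} if it is monotone and two adjacent pieces have non-zero slopes. The leaky ReLU is bent, as is every strictly monotone $\varphi$.
\item The \emph{pattern} of a unit on a sequence is the word $\sigma\in\{1,\dots,q\}^T$ in which $\sigma_t$ is the piece that contains $u_t$.
\item A \emph{test} asks whether $f(p)>0$, where $p\in\R^W$ is the parameter vector and $f$ is a polynomial. A $(D,Q,\Delta)$-\emph{procedure} asks at most $D$ rounds of at most $Q$ tests, each of degree at most $\Delta$. The tests of a round may depend on that procedure's earlier answers. The list of all answers is its \emph{transcript}.
\end{itemize}

The next lemma converts procedures into bounds on the VC dimension. It is proved in the Supplementary Material. What matters is that the exponent of $n$ does not grow with $D$.

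\begin{lemma}\label{lem:count}
As $p$ ranges over $\R^W$, any $n$ given $(D,Q,\Delta)$-procedures produce at most
\[
(n+1)^W(16eQ\Delta)^{W(D+1)}
\]
different joint transcripts.
\end{lemma}

We now make three observations, from which the upper bounds follow.

{\bf 1)} Fix $m$ input sequences, and fix the patterns of all units of depth less than $\ell$ on them. For parameters that produce these patterns, the states of those units are fixed polynomials in $p$ of degree at most $(\ell-1)T$. Indeed, each level of depth contributes one edge weight and at most $T-1$ factors of a self-weight. Hence the inputs $y_t$ of a unit of depth $\ell$ are fixed polynomials of degree at most $(\ell-1)T+1$. All the tests below will have degree at most $\Delta=3LT$.

Suppose that the $m$ outputs can be determined in $S$ stages. Each stage runs at most $mW$ procedures of type $(D,Q,\Delta)$, which may depend on all transcripts of the earlier stages. If the sequences are shattered, Lemma \ref{lem:count} gives
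\[
2^m\leq\big[(2mW)^W(16eQ\Delta)^{W(D+1)}\big]^S .
\]
Since $\log(2mW)\leq\log(4W^2S)+m/(2WS)$, it follows that
\begin{equation}\label{eq:master}
m\leq2WS\big[\log(4W^2S)+(D+1)\log(16eQ\Delta)\big].
\end{equation}

For example, we can find the piece of a unit of depth $\ell$ at time $t$ in stage $\ell+t-1$, by comparing $u_t$ with the breakpoints of $\varphi$. A last stage tests the readout. This has $S=L+T$, $D=1$ and $Q=q$, and recovers the unrolling bound, valid for every $\varphi$:
\begin{equation}\label{eq:unroll}
\VC(W,L,T)=\cO\big(W(L+T)\log(WT)\big).
\end{equation}
To do better, we will find the entire pattern of a unit in one stage, so that $S=L+1$.

{\bf 2)} Let $I=\{i,\dots,j\}$ be a time window, and fix $a$ and the $y_t$. Call a word $\sigma\in\{1,\dots,q\}^I$ \emph{feasible} if \eqref{eq:scalar} produces it from \emph{some} real starting value $u_i=z$.

If $\varphi$ is monotone, then each $u_t$, $t\in I$, is a monotone function of $z$, whatever the sign of $a$. As $z$ increases, each letter $\sigma_t$ therefore changes at most $q-1$ times. Hence at most
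\begin{equation}\label{eq:few}
1+(q-1)|I|\leq qT
\end{equation}
words are feasible on $I$.

{\bf 3)} Fix a word $\sigma$ on $I$, and run \eqref{eq:scalar} from $u_i=z$ using, at each time $t$, the affine formula of piece $\sigma_t$. This gives $u_t=A_tz+B_t$, where $A_t$ and $B_t$ are polynomials in $a$ and the $y_s$. By induction on $t$, the value $z$ produces $\sigma$ if and only if every $A_tz+B_t$ lies in piece $\sigma_t$. This is a system of at most $2T$ inequalities
\begin{equation}\label{eq:system}
\alpha_kz+\beta_k>0\quad\text{or}\quad\alpha_kz+\beta_k\geq0 .
\end{equation}
Each inequality defines an interval, and finitely many intervals have a common point if and only if every two of them do. Thus the feasibility of $\sigma$ is decided by the signs of the $\cO(T^2)$ polynomials
\begin{equation}\label{eq:pairs}
\alpha_k,\qquad\beta_k,\qquad\alpha_k\beta_l-\alpha_l\beta_k .
\end{equation}
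The sign of $f$ is found by testing $f$ and $-f$. By observation 1, the degrees are at most $\Delta$.

$\bullet$ Our first theorem applies the cutting argument of \cite{bento} directly. Our second replaces the cuts by windows with a free starting value. Our third gives the matching lower bounds.

\begin{theorem}\label{th:clipped}
If $\varphi$ is clipped, then
\[
\VC(W,L,T)=\cO(WL\log(WT)).
\]
\end{theorem}
\begin{proof}
Consider one unit on one sequence. Call a time $i$ a \emph{cut} if $i=0$, or if $u_i$ lies in a constant piece of $\varphi$. At a cut, $h_i$ is one of at most three known constants.

For $0\leq i<t\leq T$ and each such constant $c$, let $U_{i,c,t}$ be the value of $u_t$ computed from $h_i=c$ as if the steps $i+1,\dots,t-1$ all used the sloped piece. In a single round, compare every $U_{i,c,t}$ with the breakpoints of $\varphi$. This takes $Q=\cO(T^2)$ tests.

The answers determine the pattern. If we know it up to time $t-1$, we know the last cut $i<t$ and its constant $c$. Then $u_t=U_{i,c,t}$, and the answers tell us which piece contains $u_t$.

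In stage $\ell$, run this procedure for every sequence and every unit of depth $\ell$. In stage $L+1$, test the readout. The claim is \eqref{eq:master} with $S=L+1$ and $D=1$.
\end{proof}

\begin{theorem}\label{th:monotone}
If $\varphi$ is monotone, then
\[
\VC(W,L,T)=\cO\big(WL(\log W+\log^2T)\big).
\]
\end{theorem}
\begin{proof}
If $T<L$, then also $T<W$, and the claim follows from \eqref{eq:unroll}. So assume $L\leq T$, and consider one unit on one sequence.

Split $\{1,\dots,T\}$ recursively into halves, to obtain a binary tree of windows of height $\lceil\log T\rceil$. We compute the list of feasible words for every window, from the leaves up, with one round for each level of the tree.

On a window of length one, all $q$ words are feasible. A feasible word on a longer window restricts to a feasible word on each half. It is therefore a concatenation of two words from lists that we already have. By \eqref{eq:few}, there are at most $(qT)^2$ such candidates, and by \eqref{eq:pairs}, $\cO(T^2)$ tests decide whether a candidate is feasible. A level has at most $T$ windows, so a round takes $Q=\cO(T^5)$ tests.

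At the root we hold at most $qT$ words, and the true pattern is among them. In one more round, substitute the true starting value $z=y_1$ into the system \eqref{eq:system} of each word, and test its inequalities. Exactly one word passes, and it is the pattern.

We have built a procedure with $D=\lceil\log T\rceil+1$ rounds. Use it in $S=L+1$ stages, as in Theorem \ref{th:clipped}. Since $L\leq T$, we have $\log(16eQ\Delta)=\cO(\log T)$, and \eqref{eq:master} gives the claim.
\end{proof}

\begin{remark}
Both proofs use only that the inputs of a unit are polynomials once the shallower patterns are fixed. They still apply if edges carry fixed delays, which covers triangular matrices $A$ in \eqref{eq:rnn}, or if the readout averages over time.
\end{remark}

\begin{theorem}\label{th:lower}
There is a constant $C$ such that the following hold whenever $L\geq C$ and $W,T\geq CL$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
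\item For every $\varphi$,
\[
\VC(W,L,T)=\Omega\big(WL(\log\tfrac WL+\log\tfrac TL)\big).
\]
\item If $\varphi$ is bent, then
\[
\VC(W,L,T)=\Omega\big(WL\log^2\tfrac TL\big).
\]
\item If $\varphi$ is not monotone, then $\VC(W,L,T)\geq(W-5)T$.
\end{enumerate}
\end{theorem}

For $W,T\geq L^2$, we have $\log(W/L)\geq\frac12\log W$ and $\log(T/L)\geq\frac12\log T$. Theorems \ref{th:clipped}, \ref{th:monotone} and \ref{th:lower}, with \eqref{eq:unroll}, then give \eqref{eq:summary}. Its first line holds for every clipped $\varphi$, and its second for every bent $\varphi$.

The main new construction is (b). We store labels in the digits of a weight, and must discard leading digits to reach later ones. This means folding the real line, which a monotone update cannot do. A bent unit can, however, add a stored number to its state, read the leading digit without losing the old state, and subtract the number again. We will discard $M+1$ digits by calling three times a program that discards $M$ digits. With digits of $M$ bits, one unit then discards $M^2$ bits in $\cO(6^M)$ steps.

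\begin{proof}
Part (c) is a standard folding argument, and is given in the Supplementary Material. We prove (a) and (b).

\emph{Signals.} We use finitely many sequences, and one parameter vector for each labeling. These vectors differ only in some \emph{stored weights} $w_1,\dots,w_n$. Each unit, and the readout, gets a private input with weight $1$. The sequence can thus supply it with any \emph{offset}, meaning a number that depends on the sequence and on $t$, but not on the stored weights. A \emph{signal} is a linear combination of node values plus an offset. Any unit can be fed any signal formed from earlier nodes.

Fix a breakpoint of $\varphi$, with slopes $s_-\neq s_+$ on its two sides. Let $\psi(u)=s_-u$ for $u\leq0$ and $\psi(u)=s_+u$ for $u\geq0$. The following lemma is proved in the Supplementary Material.

\begin{lemma}\label{lem:tools}
Given a signal $y$ and a constant $a$, each of the following is a signal that combines at most two new units:
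\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $z_t=\psi(az_{t-1}+y_t)$, with $z_0=0$;
\item $z_t=az_{t-1}+y_t$, with $z_0=0$;
\item $(y_t)_+=\max\{y_t,0\}$;
\item $\gamma_ty_t$, for bits $\gamma_t\in\{0,1\}$ chosen by the sequence.
\end{enumerate}
\end{lemma}

We call (iv) \emph{gating}. We call (ii) \emph{copying} when $a=0$, and \emph{accumulating} when $a=1$.

\emph{Digits.} Let $K=2^\kappa$ and $\Lambda\geq4K$. A stored weight has the form $w=\sum_{i\geq1}d_i\Lambda^{-i}$, with a fixed finite number of digits $d_i\in\{0,\dots,K-1\}$. Its \emph{tails} $r_i=\sum_{k>i}d_k\Lambda^{i-k}$ satisfy
\begin{equation}\label{eq:tails}
r_0=w,\qquad\Lambda r_i=d_{i+1}+r_{i+1},\qquad0\leq r_i\leq\tfrac12 .
\end{equation}
An $(M,\tau)$-\emph{shifter} is a block with $\cO(1)$ units and parameters that behaves as follows. It receives a signal that equals $r_i$ from some time $t_0$ on. For any $\mu\in\{0,\dots,M\}$ chosen by the sequence, it produces a signal that equals $r_{i+\mu}$ from time $t_0+\tau$ on.

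\emph{Reading one digit.} By \eqref{eq:tails}, for every integer $k$,
\begin{equation}\label{eq:ramp}
2(\Lambda r_i-k+\tfrac12)_+-2(\Lambda r_i-k)_+=\mathbf 1[d_{i+1}\geq k].
\end{equation}
Form this signal at time $t_0+k$, for $k=1,\dots,K-1$, supplying $k$ as an offset. Two gates and an accumulator then give $\sum_kc_k\mathbf 1[d_{i+1}\geq k]$ from time $t_0+K$ on, for any $c_k\in\{0,\pm1\}$ chosen by the sequence.

If $F(d)$ is a given binary digit of $d$, the choice $c_k=F(k)-F(k-1)$ yields $F(d_{i+1})$. We call this block a \emph{reader}. The choice $c_k=1$ yields $d_{i+1}$, and hence $r_{i+1}=\Lambda r_i-d_{i+1}$. Selecting $r_i$ or $r_{i+1}$ with two more gates gives a $(1,K)$-shifter, for every $\varphi$.

\emph{From shifters to shattering.} Take $n$ inputs, with weights $w_1,\dots,w_n$ of $L'M$ digits each. A sequence selects $w_j$ by holding input $j$ at $1$ and the other $n-1$ inputs at $0$. Copy this signal, and pass it through $L'$ shifters in series and then a reader.

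For each $j\leq n$, each $0\leq i<L'M$ and each of the $\kappa$ bit positions, there is a sequence that shifts $w_j$ by $i$ and reads that bit of $d_{i+1}$. The readout compares the bit with $1/2$. The bits can be chosen freely, so we shatter
\begin{equation}\label{eq:shatter}
nL'M\kappa
\end{equation}
sequences. The network has depth $\cO(L')$ and $n+\cO(L')$ parameters, and any $T\geq L'\tau+K+1$ suffices. We take $n=\lfloor W/2\rfloor$ and $L'=\Theta(L)$.

With the $(1,K)$-shifter and $K=\Theta(T/L)$, \eqref{eq:shatter} is $\Omega(WL\log(T/L))$. We can instead form the $K-1$ signals \eqref{eq:ramp} in parallel, as in \cite{bhlm}. Each block then has $\cO(K)$ parameters and no delay, and $K=\Theta(W/L)$ gives $\Omega(WL\log(W/L))$. The larger of these two bounds proves (a).

For (b), it is enough to build an $(M,\cO(K3^M))$-shifter. We then take $\kappa=M=\Theta(\log(T/L))$, with $\cO(6^M)\cdot L'\leq T/2$, and apply \eqref{eq:shatter}.

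\emph{Moves of a bent unit.} Choose the breakpoint so that $s_-$ and $s_+$ are non-zero. They have the same sign. For suitable non-zero constants $c,c'$, the function $\chi(u)=c\,\psi(c'u)$ has slope $1/\lambda$ for $u<0$ and slope $\lambda$ for $u>0$, where $\lambda>1$. Let $\rho=\lambda^2$. By rescaling Lemma \ref{lem:tools}(i), and gating the incoming tail $r$ twice, we obtain a signal
\begin{equation}\label{eq:register}
z_t=\chi(\theta_t-c_tr-z_{t-1}),
\end{equation}
where the sequence chooses $\theta_t\in\R$ and $c_t\in\{0,\pm1\}$.

We regard $z_t$ plus an offset as a \emph{register} $Z$. Adding a constant to $Z$ is free, since it only changes the offset. Up to such constants, a step with $c_t=0$ is a continuous map with slope $-\lambda$ to the left of a point of our choice, and slope $-1/\lambda$ to its right. If we put that point beyond all the values that occur, the step is linear, with whichever slope we like. Two steps can therefore perform any of these \emph{moves}:
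\begin{enumerate}[leftmargin=*]
\item $Z\mapsto\rho^{\pm1}Z$. Use two linear steps of equal slope.
\item $Z\mapsto Z\pm r$. Use linear steps of slopes $-\lambda$ and $-1/\lambda$, with $c_t=\pm1$ in the first.
\item The continuous map that is the identity to the left of a given point $\xi$, and has slope $\rho^{\pm1}$ to its right. For slope $1/\rho$, bend at $\xi$, and then take a linear step of slope $-1/\lambda$. For slope $\rho$, take a linear step of slope $-\lambda$, and then bend at the image of $\xi$.
\end{enumerate}

Two opposite moves of the third kind give a map that has slope $\rho^{\pm1}$ on $[\xi,\xi+\delta]$, slope $1$ elsewhere, and is the identity to the left of $\xi$. It translates everything to the right of $\xi+\delta$ by $(\rho^{\pm1}-1)\delta$. So suppose that no value of $Z$ lies in an open interval of length $G$. In two moves we can fix all values below this gap and add $J$ to all values above it, for any
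\begin{equation}\label{eq:jump}
|J|\leq(1-1/\rho)\,G .
\end{equation}
We call this a \emph{jump}.

\emph{The recursive program.} Let $\Lambda$ be the smallest power of $\rho$ that is at least $4K$. Let $\varepsilon$ be a fixed negative power of $\rho$ with $\varepsilon\leq(1-1/\rho)/8$. Renumber the digits so that the incoming tail is $r=r_0$. We construct lists of moves $\mathcal A^+_\mu$ and $\mathcal A_\mu^-$ such that
\begin{equation}\label{eq:program}
\mathcal A^\pm_\mu:\ Z\mapsto Z\pm r_\mu
\end{equation}
for every $|Z|\leq1$ and every stored weight.

The program $\mathcal A_0^\pm$ is a single move. To define $\mathcal A^\pm_{\mu+1}$, write $d=d_{\mu+1}$ and proceed as follows. The right column shows the register after each step.
\[
\begin{array}{lll}
1.&\text{scale by }\varepsilon/\Lambda&\varepsilon Z/\Lambda\\[1pt]
2.&\text{run }\mathcal A^+_\mu&r_\mu+\varepsilon Z/\Lambda\\[1pt]
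3.&\text{make }K-1\text{ jumps}&r_\mu+\varepsilon(Z\mp d)/\Lambda\\[1pt]
4.&\text{run }\mathcal A^-_\mu&\varepsilon(Z\mp d)/\Lambda\\[1pt]
5.&\text{scale by }1/\varepsilon&(Z\mp d)/\Lambda\\[1pt]
6.&\text{run }\mathcal A^\pm_\mu&(Z\pm r_{\mu+1})/\Lambda\\[1pt]
7.&\text{scale by }\Lambda&Z\pm r_{\mu+1}
\end{array}
\]
We check step 3. By \eqref{eq:tails}, the register after step 2 equals $(d+r_{\mu+1}+\varepsilon Z)/\Lambda$, which lies in
\[
\big[(d-\tfrac18)/\Lambda,\ (d+\tfrac58)/\Lambda\big].
\]
The $K$ possible digits thus give $K$ intervals, separated by gaps of length $1/(4\Lambda)$. By \eqref{eq:jump}, we can make a jump of $\mp\varepsilon/\Lambda$ at each gap. We go from the highest gap to the lowest. Each jump is an increasing map that fixes the values below its gap, so the remaining gaps are undisturbed. A value with digit $d$ lies above exactly $d$ gaps, and receives $\mp\varepsilon d/\Lambda$ in total.

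Step 6 uses $\Lambda r_\mu-d=r_{\mu+1}$. The three recursive calls are valid, because the register has absolute value at most $\varepsilon/\Lambda$, $\frac12+\varepsilon K/\Lambda$ and $K/\Lambda$ when they begin, and each of these is at most $1$. This proves \eqref{eq:program}.

If $N_\mu$ is the number of moves in $\mathcal A^\pm_\mu$, then $N_0=1$ and
\[
N_{\mu+1}=3N_\mu+2(K-1)+2\log_\rho(\Lambda/\varepsilon)=3N_\mu+\cO(K).
\]
Hence $N_\mu=\cO(K3^\mu)$.

To obtain the shifter, keep $c_t=0$ up to time $t_0$. The state \eqref{eq:register} is then independent of the stored weights, so we may take $Z=0$. Run $\mathcal A^+_\mu$. At the one time step at which it ends, gate $Z=r_\mu$ into an accumulator, which holds this value from then on. This is an $(M,\cO(K3^M))$-shifter, and (b) follows.
\end{proof}

\begin{remark}
The leak already matters for a single unit. There, the sequence can supply $c_tw_j$ in \eqref{eq:register} directly, through input $j$. Starting from $Z=0$, steps 1--4 with jumps $\varepsilon(F(k)-F(k-1))/\Lambda$ leave $\varepsilon F(d_{\mu+1})/\Lambda$ in the register. Hence, for large $W$ and $T$, one bent unit with $W$ parameters can have VC dimension $\Omega(W\log^2T)$. For one ReLU unit, Theorem \ref{th:clipped} gives $\cO(W\log(WT))$.
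\end{remark}

\begin{remark}
The same proofs count linear segments, which is the quantity studied in \cite{bento}. Fix $a$, and let every $y_t$ in \eqref{eq:scalar} be affine in a scalar $w$. All our tests are then affine in $w$, so each round splits an interval into at most $Q+1$ parts. Thus $w\mapsto h_T$ has $\cO(T^2)$ segments if $\varphi$ is clipped, and $T^{\cO(\log T)}$ segments if $\varphi$ is monotone. For bent $\varphi$, the second bound is tight. On weights with $M+1$ digits, $\mathcal A^+_M$ returns $d_{M+1}/\Lambda$, which rises $K^M$ separate times as $w$ increases. With $K=2^M$, this gives $T^{\Omega(\log T)}$ segments.
\end{remark}

\section{Future work}

With a monotone piecewise linear activation, diagonal recurrence changes the dependence of the VC dimension on $T$ from linear to polylogarithmic. The power of the logarithm is one for clipped activations and two for bent ones. Both restrictions are needed. Theorem \ref{th:lower}(c) shows this for monotonicity. It also shows it for diagonality, since a $2\times2$ block of ReLU units holding $(u)_+$ and $(-u)_+$ simulates $\varphi(u)=|u|$.

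Several cases remain. For a monotone $\varphi$ that is neither clipped nor bent, such as soft thresholding, our bounds differ by up to a factor $\log T$. Our lower bounds use skip connections and real inputs of high precision, and (b) uses a negative self-weight. It would be useful to know whether $\log^2T$ persists when all self-weights lie in $[0,1]$. Finally, our method needs finitely many pieces, and does not say whether diagonal $\tanh$ networks have VC dimension sublinear in $T$.

\clearpage
\noindent{\bf\large Supplementary Material}

\section{Proof of Lemma \ref{lem:count}}

We use two classical facts about polynomials of degree at most $\Delta\geq1$ on $\R^W$.
\begin{itemize}[leftmargin=*]
\item Any $s\geq W$ of them take at most $(8e\Delta s/W)^W$ different sign vectors in $\{-,0,+\}^s$ \cite{warren,gj}.
\item The common zero set of any number of them has at most $(2\Delta)^W$ connected components \cite{milnor}.
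\end{itemize}
The proof adapts the usual way of counting cells through intersections of few hypersurfaces \cite{warren,pollack}.

\begin{proof}[Proof of Lemma \ref{lem:count}]
View each procedure as a finite tree, which stops after any list of answers that no $p$ produces. Let $\mathcal F$ be the finite family of all tests in the $n$ trees, where tests at different positions count as different.

\emph{Perturbation.} Choose a witness $p$ for each joint transcript. Replace each $f\in\mathcal F$ by $g_f=f-\epsilon_f$, where $\epsilon_f>0$ is smaller than every positive value that a test takes at a witness. No answer at a witness changes.

A polynomial map from $\R^W$ to $\R^{W+1}$ has an image of measure zero. We can therefore choose the $\epsilon_f$ so that no $W+1$ of the $g_f$ have a common zero. From now on, we use the perturbed tests.

\emph{Few procedures.} Fix at most $W$ of the procedures. Given their answers so far, their next round has at most $WQ$ tests, and hence at most $(8eQ\Delta)^W$ outcomes. So they have at most $(8eQ\Delta)^{WD}$ joint transcripts.

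\emph{A short description of each transcript.} Fix the joint transcript of all $n$ procedures at a witness, and let $\mathcal G$ be the set of tests that it asks. Let $P$ be the closed set on which $g\geq0$ for each $g\in\mathcal G$ answered yes, and $g\leq0$ for each $g\in\mathcal G$ answered no. It contains the witness.

Let $\mathcal S\subseteq\mathcal G$ be maximal, under inclusion, among the sets of tests that have a common zero in $P$. It may be empty, and $|\mathcal S|\leq W$. Let $X$ be a connected component of the common zero set of $\mathcal S$ that meets $P$.

The set $X\cap P$ is closed in $X$. By maximality, no test of $\mathcal G\setminus\mathcal S$ vanishes at any of its points, so it is also open in $X$. Hence $X\subseteq P$.

Fix in advance one point $p_X$ in each such component. At most $W$ tests of $\mathcal F$ vanish at $p_X$. Since $p_X\in P$, the answer to every other test of $\mathcal G$ is given by its sign at $p_X$. Thus $p_X$ and $W$ further bits determine the whole transcript, round by round.

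It follows that the transcript is determined by these choices:
\begin{enumerate}[leftmargin=*]
\item the procedures that ask the tests of $\mathcal S$, in at most $(n+1)^W$ ways;
\item their joint transcript, in at most $(8eQ\Delta)^{WD}$ ways;
\item the set $\mathcal S$, among the at most $WDQ$ tests that they ask, in at most $\sum_{i\leq W}\binom{WDQ}{i}\leq(eDQ)^W$ ways;
\item the component $X$, in at most $(2\Delta)^W$ ways;
\item the further bits, in at most $2^W$ ways.
\end{enumerate}
Multiplying, and using $D\leq2^D$, gives the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:tools}}

\begin{proof}
Only finitely many sequences, times and stored weights occur, so all signals are bounded.

(i) Let $\xi$ be the chosen breakpoint, and let $\delta>0$. Give a new unit the self-weight $a$, and feed it $\delta y_t$ plus an offset. The offset is $\xi$ at $t=1$, and $\xi-a\varphi(\xi)$ afterwards. If $\delta$ is small enough, induction on $t$ gives
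\[
u_t=\xi+\delta(az_{t-1}+y_t),\qquad h_t=\varphi(\xi)+\delta z_t ,
\]
because $u_t$ stays in the two pieces next to $\xi$. So $z_t=(h_t-\varphi(\xi))/\delta$ is a signal.

(ii) Do the same at an interior point $\xi$ of a piece with slope $s\neq0$, with $a/s$ and $y_t/s$ in place of $a$ and $y_t$.

(iii) We have $(y)_+=(\psi(y)-s_-y)/(s_+-s_-)$. Obtain $\psi(y)$ from (i) and a copy of $y$ from (ii), both with $a=0$.

(iv) If $|y_t|\leq R$ throughout, then
\[
\gamma_ty_t=\big(y_t+R(2\gamma_t-1)\big)_+-R\gamma_t .
\]
Both terms that involve $R$ are offsets, so (iii) applies.
\end{proof}

\section{Proof of Theorem \ref{th:lower}(c)}

\begin{proof}
Since $\varphi$ is not monotone, there are points $\xi_0<\xi<\xi_1$ such that $\varphi(\xi)$ is strictly above, or strictly below, both $\varphi(\xi_0)$ and $\varphi(\xi_1)$. By continuity, there are closed intervals $I_0\subset[\xi_0,\xi)$ and $I_1\subset(\xi,\xi_1]$ whose images under $\varphi$ both contain the same interval $Y$ of positive length.

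Choose $a$ and $b$ with $aY+b\supseteq I_0\cup I_1$, and let $f(u)=a\varphi(u)+b$. Both $f(I_0)$ and $f(I_1)$ contain $I_0\cup I_1$. Taking preimages one at a time, we find, for any bits $e_1,\dots,e_T$, a number $w$ whose iterates satisfy $f^i(w)\in I_{e_i}$ for $i=1,\dots,T$.

Use one unit with self-weight $a$, bias $b$, stored weights $w_1,\dots,w_n$, and one more input of weight $1$. The sequence indexed by $(j,i)$ is zero except at time $t_0=T-i+1$. At that time, input $j$ equals $1$, and the extra input cancels $ah_{t_0-1}+b$, which does not depend on the stored weights. Then $u_{t_0}=w_j$, and $ah_T+b=f^i(w_j)$.

The readout $ah_T+b-\xi$ is positive if $f^i(w_j)\in I_1$, and negative if $f^i(w_j)\in I_0$. Hence these $nT$ sequences are shattered, with $n+5$ parameters.
\end{proof}

\end{document}
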